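\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:} }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Root-$N$ Inference for Multinomial Logistic Regression with Bounded Features and Any Number of Classes of Size at Least Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{GZ} found the Gaussian fluctuations of the logistic regression slope when one class is fixed and the other grows. We prove a finite-sample counterpart for multinomial logistic regression with $N$ observations divided in any way among $K$ classes of size at least two, so that there may be more parameters than observations. We assume that the features lie in a bounded convex set of fixed dimension, that the class densities are bounded above, and that they are bounded below for classes holding a fixed share of the sample. Then the maximum likelihood estimate exists with high probability. Up to a smaller error, each slope whose class mean is away from the boundary is a deterministic function of that mean plus an explicit, asymptotically normal term of order $N^{-1/2}$. No constant depends on $K$ or on the class sizes, and the model need not be correct. When it is correct, the usual Wald region comparing two classes, the smaller of size $n\to\infty$, is valid if $n=o((N/K)^2)$. We give a family of examples in which this condition is also necessary.
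\end{abstract}

\section{Introduction}

Imbalanced data often contain many rare classes. Collections of diagnoses, species or products typically have a few very common labels and a long tail of labels seen only a handful of times. For one rare class and one growing class, \citet{owen} showed that the logistic regression slope converges to a function of the rare class's mean, and \citet{GZ} showed that the error is asymptotically normal at rate $N^{-1/2}$. Both arguments use the fact that the rare class has a vanishing effect on the population it is compared with. A long tail can hold most of the data, and its classes then act on one another and on the common classes. This paper gives a second order theory that is uniform over the number and the sizes of the classes.

Let there be $K$ classes, with sizes $n_k\geq2$ summing to $N$ and sample means $\bar X_k$. We assume that the features lie in a bounded convex subset of $\R^d$, with $d$ fixed, and satisfy the density bounds of Section 2. Our main result is that, with high probability, the unpenalized multinomial slopes $\hat\beta_k$ exist and satisfy
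\begin{equation}\label{eq:intro}
\hat\beta_k=b(\bar X_k)+N^{-1/2}Z(\bar X_k)+O(N^{-1/2-\gamma}),\qquad \gamma=\frac1{8d+4}.
\end{equation}
This holds simultaneously for all classes with means in a fixed compact subset of the domain, up to the common shift that the model does not identify. The deterministic map $b$ solves Owen's equation,
\begin{equation}\label{eq:owen}
\frac{\int x\,e^{b(m)\cdot x-\phi(x)}\,d\nu(x)}{\int e^{b(m)\cdot x-\phi(x)}\,d\nu(x)}=m .
\end{equation}
The part of the majority class is played by the pooled feature distribution $\nu$, reweighted by a convex function $\phi$ that the classes determine jointly. The random field $Z$ is centered, explicit and asymptotically Gaussian. So even when every class has two observations, and $(K-1)(d+1)$ parameters are fitted to $2K$ points, a slope is determined by its class mean to within order $N^{-1/2}$.

The expansion does not require the logistic model to be true. When it is true, \eqref{eq:intro} tells us when the standard confidence regions can be trusted. The other classes bias the comparison of any two by $O(K/N)$. If the smaller of the two has size $n\to\infty$, we show that the Wald region has its nominal coverage in the limit provided that
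\begin{equation}\label{eq:rule}
n=o(\bar n^2),\qquad \bar n=N/K .
\end{equation}
In a family of examples this condition is also necessary. For equal class sizes \eqref{eq:rule} always holds, however fast $K$ grows. With a long tail, it is the \emph{large} classes whose confidence regions can fail, and this can happen as soon as $K/\sqrt N\to\infty$.

For fixed $K$ and class sizes proportional to $N$, the validity of Wald inference under sampling by class is due to \citet{PP}. The binary theory has been extended to other losses by \citet{GL}, and to a growing number of rare events by \citet{wang}. \citet{LHW} treat one major class together with many rare classes whose sizes diverge. General results for a growing number of parameters \citep{portnoy,HS} need roughly the square of that number to be small relative to $N$, while \citet{TB} let $d$ grow with $K$ fixed. A bias of order $K/N$ is what the incidental parameter literature suggests \citep{NS,HN}. Here, however, the shared parameter $\phi$ is infinite dimensional and the classes may stay bounded in size.

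The equations for $\phi$ are those of a martingale Schr\"odinger bridge \citep{NW,BBBL}. The existence theorems of \citet{NW} and \citet{CMS} assume that the first marginal stays away from the boundary, or that the second has atoms there. Neither holds in our setting. \citet{BBBL} report a more general existence theorem of Hasenbichler, Pammer and Schrott. What we need is a bound on $\phi$ that is uniform over designs, and we prove it directly. Linearizing such equations around their population solution is familiar from biased sampling \citep{GVW} and from entropic optimal transport with bounded costs \citep{RS,GLN,GH}. Our kernel is unbounded, because the slopes blow up at the boundary. The fact that makes the proof work is that an average of two or more points is much less likely to be near the boundary than a single point.

Section 2 sets out the assumptions. Section 3 states and proves the expansion and its consequences for Wald inference. Section 4 shows that \eqref{eq:rule} is sharp, and Section 5 discusses limitations. The bounds on the population quantities are proved in the Appendix.

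\section{Notation and Assumptions}

\begin{itemize}
\item $\Omega\subset\R^d$ is open, bounded and convex, and is scaled to have volume one. Class $k\in\{1,\dots,K\}$ consists of $n_k\geq 2$ observations $X_{ki}$ with density $\rho_k$ on $\Omega$ and mean $m_k$. All observations are independent. The sizes and densities together form the \emph{design}.

\item Throughout, we assume that for some constant $\Lambda$:
\begin{enumerate}
\item[(A1)] $\rho_k\leq\Lambda$ for every $k$;
\item[(A2)] the classes with $\rho_k\geq1/\Lambda$ on $\Omega$ contain at least $N/\Lambda$ observations in total.
\end{enumerate}

\item Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d,\Omega,\Lambda$ and on a compact set $D\subset\Omega$ when one has been fixed. Any further dependence is shown by a subscript. Limits are taken along arbitrary sequences of designs with $d,\Omega,\Lambda$ fixed.

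\item The empirical distributions of the features and of the class means are
\[
\nu_N=\frac1N\sum_{k,i}\delta_{X_{ki}},\qquad \mu_N=\sum_k\frac{n_k}N\delta_{\bar X_k}.
\]
We put $\nu=\E\nu_N$, $\mu=\E\mu_N$ and $\mu^0=\sum_k(n_k/N)\delta_{m_k}$. These three measures have the same mean $\bar m$. The density of $\nu$, also written $\nu$, lies between $\Lambda^{-2}$ and $\Lambda$.

\item The \emph{depth} $v(m)$ of $m\in\Omega$ is the least volume cut from $\Omega$ by a half-space containing $m$. Comparison with a ball and with a slab gives $c\dist(m,\partial\Omega)^d\leq v(m)\leq C\dist(m,\partial\Omega)$.
\end{itemize}

The log-likelihood is
\begin{equation}\label{eq:lik}
\mathcal L_N(\alpha,\beta)=\sum_{k,i}\Big[\alpha_k+\beta_k\cdot X_{ki}-\log\sum_{j}e^{\alpha_j+\beta_j\cdot X_{ki}}\Big].
\end{equation}
It is concave, and it is unchanged when the same affine function is added to all the scores $\alpha_k+\beta_k\cdot x$. If the data do not lie in a hyperplane, any maximizer is unique up to this operation.

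Let $\phi$ be a finite convex function on $\Omega$. For $m\in\Omega$ define
\[
a_\phi(m)=\max_{b\in\R^d}\Big\{b\cdot m-\log\int e^{b\cdot x-\phi(x)}d\nu(x)\Big\}.
\]
The maximizer $b(m)$ is the unique solution of \eqref{eq:owen}. Put
\[
p(m,x)=\exp\{a_\phi(m)+b(m)\cdot(x-m)-\phi(x)\}.
\]
Then $p(m,\cdot)\nu$ is a probability measure with mean $m$. Its covariance matrix is denoted $H(m)$. The usual exponential family identities give $\nabla b=H^{-1}$ and
\[
g_m(x):=\nabla_mp(m,x)=H(m)^{-1}(x-m)\,p(m,x).
\]
Adding an affine function to $\phi$ shifts $b$ by a constant and leaves $p$ unchanged.

\begin{definition}
A bounded convex function $\phi$ is a \emph{potential} for $\mu$ if $\int p(m,x)\,d\mu(m)=1$ for every $x\in\Omega$. Potentials for $\mu^0$ are defined in the same way.
\end{definition}

\section{Main Results}

Given a potential for $\mu$, define two operators on bounded functions:
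\[
Rf(m)=\int f(x)p(m,x)\,d\nu(x),\qquad
Tf(x)=\int\big[Rf(m)+\nabla Rf(m)\cdot(x-m)\big]p(m,x)\,d\mu(m).
\]
The bracket is the least squares affine fit to $f$ under $p(m,\cdot)\nu$. For $m\in\Omega$ let $f_m:\Omega\to\R^d$ solve, coordinate by coordinate,
\begin{equation}\label{eq:fred}
(I-T)f_m=g_m-g_{\bar m},
\end{equation}
and define
\begin{equation}\label{eq:Z}
Z(m)=\frac1{\sqrt N}\sum_{k=1}^K\Big[n_kRf_m(\bar X_k)-\sum_{i=1}^{n_k}f_m(X_{ki})\Big],\qquad
\Sigma(m,m')=\Cov\big(Z(m)-Z(m')\big).
\end{equation}
Adding an affine function to $f_m$ does not change $Z$.

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $n_k\geq2$ for all $k$. Then $\mu$ has a potential and \eqref{eq:fred} has a bounded solution, both unique up to affine functions. Let $D\subset\Omega$ be compact and let $\gamma=1/(8d+4)$.
\begin{enumerate}
\item[(i)] With probability at least $1-CN^{-\gamma}$, \eqref{eq:lik} has a maximizer $(\hat\alpha,\hat\beta)$ such that
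\begin{align}
\big|H(\bar X_k)^{1/2}\big(\hat\beta_k-b(\bar X_k)\big)\big|&\leq CN^{-\gamma}&&\text{for all }k,\label{eq:all}\\
\big|\hat\beta_k-b(\bar X_k)-N^{-1/2}Z(\bar X_k)\big|&\leq CN^{-1/2-\gamma}&&\text{for all $k$ with }\bar X_k\in D.\label{eq:exp}
\end{align}
\item[(ii)] Let $\mathbf Z$ collect the values of $Z$ at any $j$ points of $D$. It has mean zero and covariance at most $C_jI$. If $\mathbf G$ is a centered Gaussian vector with the same covariance, then $|\E F(\mathbf Z)-\E F(\mathbf G)|\leq C_jN^{-1/4}$ for every $F$ whose derivatives of orders one to three are bounded by one.
\item[(iii)] If $m,m'\in D$ and $|m-m'|\geq t>0$, then $\Sigma(m,m')\succeq c_tI$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:rare}
Under the same assumptions, let $N\to\infty$ with $n_1,n_2$ bounded. Then
\[
\sqrt N\,\Sigma(\bar X_2,\bar X_1)^{-1/2}\big(\hat\beta_2-\hat\beta_1-b(\bar X_2)+b(\bar X_1)\big)\overset{\mathcal D}{\to}\mathcal N(0,I).
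\]
\end{corollary}

\pf{Proof} The means $\bar X_1,\bar X_2$ are independent and have bounded densities. For suitable $D$ and $t$ they therefore lie in $D$, at distance at least $t$, with probability as close to one as we like. Replacing classes 1 and 2 in \eqref{eq:Z} by independent copies changes $Z$ by $O((n_1+n_2)N^{-1/2})$ uniformly on $D$, since $\|f_m\|_\infty\leq C$ there (Step 1 below). Now condition on the two classes and apply Theorem \ref{thm:main}. \done

As in the binary case, the observations of a rare class enter both the centering and the variance only through their mean. To recognize the binary formula, formally set $\mu=\delta_{\bar m}$ and let class 1 be the majority. Then $\phi=0$, $T$ is the projection onto affine functions, and $f_m=g_m-g_{\bar m}$. The expansion reduces to $\hat\beta_2-\hat\beta_1\approx b(\bar X_2)-\int g_{\bar X_2}d\nu_N$, and $\int g_mg_m^Td\nu$ is the sandwich matrix of \citet{GZ}. In general, $(I-T)^{-1}$ accounts for the response of all the other classes to the same sampling noise.

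We next compare $b$ with the usual target of inference. Let $(\alpha^0,\beta^0)$ maximize $\E\mathcal L_N$. We say that the model is \emph{correct} if every $\log(\rho_k/\rho_1)$ is affine. Its gradient is then $\beta^0_k-\beta^0_1$. For two classes, which we label 1 and 2, put
\[
n=\min(n_1,n_2),\qquad B=b(m_2)-b(m_1)-(\beta_2^0-\beta_1^0).
\]
Let $\hat V$ be the standard covariance estimate for $\hat\beta_2-\hat\beta_1$, obtained by inverting the observed information of the full $K$-class model. The Wald region is the set of $\beta$ for which $|\hat V^{-1/2}(\hat\beta_2-\hat\beta_1-\beta)|^2$ is at most a given quantile of $\chi^2_d$.

\begin{theorem}\label{thm:wald}
Under the assumptions of Theorem \ref{thm:main}, $\beta^0$ exists and $|B|\leq CK/N$. If in addition the model is correct, $n\to\infty$ and $K/N\to0$, then $cI\preceq n\hat V\preceq CI$ with probability tending to one, and
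\[
\hat V^{-1/2}\big(\hat\beta_2-\hat\beta_1-(\beta^0_2-\beta^0_1)-B\big)\overset{\mathcal D}{\to}\mathcal N(0,I).
\]
In that case the coverage of the Wald region tends to its nominal level if and only if $\sqrt nB\to0$, and in particular whenever $n=o((N/K)^2)$. The coverage tends to zero if $\sqrt n|B|\to\infty$.
\end{theorem}

The plan is to construct a solution of the likelihood equations near the population solution. Two norms are needed. The correction is small in the supremum norm, which controls the nonlinear terms, and it is of order $N^{-1/2}$ in $L^2$, which gives the rate. We measure it in the coordinates
\[
\xi(m,x)=H(m)^{-1/2}(x-m),\qquad u=(1,\xi)\in\R^{d+1},\qquad u_0=(1,0,\dots,0),
\]
for which $\int pu\,d\nu=u_0$ and $\int puu^Td\nu=I$. Our first lemma, proved in the Appendix, collects the population bounds.

\begin{lemma}\label{lem:pop}
\begin{enumerate}
\item[(a)] For all $k$, $\dist(m_k,\partial\Omega)\geq c$, and $\E\, v(\bar X_k)^{-1-t}\leq C_t$ for $0\leq t<1/d$.
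\item[(b)] Each of $\mu$ and $\mu^0$ has a potential with $0\leq\phi\leq C$. Suppose that $p'=e^{\ell_m(x)-\phi'(x)}$, with $\ell_m$ affine and $\phi'$ bounded and measurable, satisfies almost everywhere the same three constraints as $p$: unit mass in $x$, mean $m$, and unit mass in $m$. Then $\phi'-\phi$ is affine almost everywhere.
\item[(c)] Let $\phi$ be convex with $0\leq\phi\leq C$. There is a constant $\tau>0$ such that $\bar p:=p\,e^{\tau|u|}$ satisfies
\[
\bar p(m,x)\leq C/v(m),\qquad\int\bar p(m,x)\,d\nu(x)\leq C .
\]
For $m$ in a fixed compact subset of $\Omega$, uniformly in $x\in\Omega$, we have $p\geq c$ and $H\succeq cI$, and $b,p,\bar p,u$ and their $m$-derivatives of any fixed order are bounded.
\end{enumerate}
\end{lemma}

From now on $\sigma=1/(4d)$. We enlarge $D$ so that it is convex and contains a ball of radius $c$ around each $m_k$. In particular $\bar m\in D$.

The next lemma is deterministic. Take $\phi$ as in Lemma \ref{lem:pop}(c), and let $\tilde\mu,\tilde\nu$ be probability measures on $\Omega$ with the same mean. Define
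\[
r(m)=u_0-\int pu\,d\tilde\nu,\qquad \Gamma(m)=\int puu^Td\tilde\nu,\qquad s(x)=\int p\,d\tilde\mu-1 .
\]
For $z=(\theta,w)$ in $\mathcal H=L^2(\tilde\mu;\R^{d+1})\times L^2(\tilde\nu)$ put
\[
Jz(m,x)=\theta(m)\cdot u(m,x)-w(x),
\]
viewed in $L^2(p\,d\tilde\mu\,d\tilde\nu)$. With $Aw=\int puw\,d\tilde\nu$ and $A^*\theta=\int p\,u\cdot\theta\,d\tilde\mu$, we have
\begin{equation}\label{eq:JJ}
J^*h=\Big(\int puh\,d\tilde\nu,\,-\int ph\,d\tilde\mu\Big),\qquad J^*Jz=\big(\Gamma\theta-Aw,\ (1+s)w-A^*\theta\big).
\end{equation}
Let $\mathcal H_0$ consist of those $z$ for which $w$ is orthogonal in $L^2(\tilde\nu)$ to affine functions. The norms $\|\cdot\|_q$ in this section refer to $\tilde\mu$ and $\tilde\nu$.

\begin{lemma}\label{lem:pert}
Suppose that
\[
\Big\|\int\bar p\,d\tilde\nu\Big\|_\infty\leq C,\qquad\int v^{-1-\sigma}d\tilde\mu\leq C,\qquad \|r\|_\infty,\ \|s\|_\infty,\ \|\Gamma-I\|_\infty\leq\eta,
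\]
where $\eta$ is below a sufficiently small constant.
\begin{enumerate}
\item[(a)] On $\mathcal H_0$, $\|z\|_2\leq C\|Jz\|$. Each $y\perp\ker J$ equals $J^*Jz$ for a unique $z\in\mathcal H_0$, and $\|z\|_q\leq C\|y\|_q$ for $q=2,\infty$.
\item[(b)] There is $z=(\theta,w)\in\mathcal H_0$ such that $\tilde p=pe^{Jz}$ satisfies $\int\tilde pu\,d\tilde\nu=u_0$ and $\int\tilde p\,d\tilde\mu=1$ almost everywhere. For $q=2,\infty$,
\[
\|z\|_q\leq C\|(r,s)\|_q,\qquad \|J^*Jz-(r,s)\|_q\leq C\eta\|z\|_q .
\]
\item[(c)] Write $\tilde p=e^{\ell_m(x)-\phi(x)-w(x)}$ with $\ell_m$ affine. For $\tilde\mu$-almost every $m\in D$,
\[
\nabla\ell_m=b(m)+\int g_m\,(w-1)\,d\tilde\nu+O\big(\eta(|r(m)|+\|w\|_2)\big).
\]
\end{enumerate}
\end{lemma}

\pf{Proof} (a) Since $\Gamma$ is invertible, $\tilde\nu$ is not carried by a hyperplane. So $\ker J$ consists of the pairs $w=\ell$, $\theta(m)=(\ell(m),H(m)^{1/2}\nabla\ell)$ with $\ell$ affine, and $\mathcal H=\mathcal H_0\oplus\ker J$.

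By Markov's inequality $\tilde\mu(v\geq c)\geq1/2$, and $p\geq c$ on that set. As $\theta(m)\cdot u(m,\cdot)$ is affine, $\|Jz\|^2\geq c\|w\|_2^2$ on $\mathcal H_0$. Also $c\|\theta\|_2\leq\|\theta\cdot u\|\leq\|Jz\|+C\|w\|_2$. This proves the first claim. The Lax--Milgram theorem then gives solvability and the case $q=2$.

For $q=\infty$, eliminate $\theta=\Gamma^{-1}(y_1+Aw)$ from \eqref{eq:JJ} to obtain
\begin{equation}\label{eq:boot}
w=(1+s)^{-1}(y_2+A^*\Gamma^{-1}y_1)+\tilde Tw,\qquad\tilde T=(1+s)^{-1}A^*\Gamma^{-1}A .
\end{equation}
Both $\int\bar p\,d\tilde\nu$ and $\int\bar p\,d\tilde\mu\leq C\int v^{-1}d\tilde\mu$ are bounded. By Schur's test, kernels dominated by $C\bar p$ act boundedly on every $L^q$, and hence so do $A$, $A^*$ and $\tilde T$. H\"older's inequality gives $|Aw(m)|\leq Cv(m)^{-\sigma}\|w\|_{1/\sigma}$, so
\[
\|\tilde Tw\|_\infty\leq C\|w\|_{1/\sigma}\int v^{-1-\sigma}d\tilde\mu\leq C\|w\|_{1/\sigma}.
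\]
Interpolate between this bound and the $L^1$ bound by the Riesz--Thorin theorem. For $2\leq q\leq1/\sigma$, we find that $\tilde T$ maps $L^q$ boundedly into some $L^{q'}$ with $1/q'\leq1/q-\sigma/2$. A bounded number of applications of \eqref{eq:boot} now gives $\|w\|_\infty\leq C(\|y\|_\infty+\|w\|_2)\leq C\|y\|_\infty$. The bound for $\theta$ follows.

(b) The constraints say that $J^*e^{Jz}=(u_0,-1)$. Since $(r,s)=(u_0,-1)-J^*1$, they are equivalent to
\begin{equation}\label{eq:fix}
J^*Jz=(r,s)-Q(z),\qquad Q(z)=J^*(e^{Jz}-1-Jz).
\end{equation}
The right side is orthogonal to $\ker J$, because $\tilde\mu$ and $\tilde\nu$ have the same mean. If $\|z\|_\infty,\|z'\|_\infty\leq t\leq\tau/4$, then $|Jz|,|Jz'|\leq2t|u|$, and
\begin{equation}\label{eq:nonlin}
p|u|\,\big|(e^{Jz}-Jz)-(e^{Jz'}-Jz')\big|\leq Ct\,\bar p\,\big(|\theta-\theta'|+|w-w'|\big).
\end{equation}
So $\|Q(z)-Q(z')\|_q\leq Ct\|z-z'\|_q$ for $q=2,\infty$. By (a), the map $z\mapsto(J^*J)^{-1}((r,s)-Q(z))$ is a contraction of a supremum-norm ball of radius $C\eta$ in $\mathcal H_0$. Its fixed point satisfies $\|Q(z)\|_q\leq C\eta\|z\|_q$, which with (a) gives both estimates.

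(c) On $D$ we have $\bar p\leq C$. The first component of \eqref{eq:fix}, together with \eqref{eq:nonlin}, gives $\theta=r+Aw+O(\eta(|\theta|+\|w\|_2))$ at $m$. Hence $|\theta(m)|\leq C(|r(m)|+\|w\|_2)$. Multiplying the last $d$ coordinates by $H(m)^{-1/2}$ gives the claim. \done

We now control the sampling errors. Fix a smooth $\chi:\Omega\to[0,1]$ with compact support that equals one on $D$. Call a kernel $\kappa(m,x)$ \emph{admissible} if $|\kappa|\leq C\bar p$ and its $m$-derivatives up to order $d+1$ are bounded by $C$ on $\operatorname{supp}\chi\times\Omega$. Write
\[
\kappa^{\row}(m)=\int\kappa\,d(\nu_N-\nu),\quad \kappa^{\col}(x)=\int\kappa\,d(\mu_N-\mu),\quad U(\kappa)=\iint\kappa\,d(\mu_N-\mu)\,d(\nu_N-\nu).
\]
Put $\delta=N^{-1/(4d+2)}=N^{-2\gamma}$ and $\eta=\delta\log N$. Then $N\delta^2=N^{1/(1+2\sigma)}$ and $N^{-1/2}\leq\delta^3$.

\begin{lemma}\label{lem:conc}
There is an event $\mathcal E$ of probability at least $1-C\delta$ on which $\int v^{-1-\sigma}d\mu_N\leq C$, and such that the following hold for each admissible $\kappa$, with norms taken under $\mu_N$ and $\nu_N$.
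\begin{enumerate}
\item[(a)] $\|\kappa^{\row}\|_\infty+\|\kappa^{\col}\|_\infty\leq C\eta$ with probability at least $1-C\delta$.
\item[(b)] $\E\big[1_{\mathcal E}(\|\kappa^{\row}\|_2^2+\|\kappa^{\col}\|_2^2)\big]+\E\sup_D|\kappa^{\row}|^2+\E|U(\kappa)|\leq C/N$.
\end{enumerate}
\end{lemma}

\pf{Proof} Let $Y_k=n_k1\{\bar X_k\notin D\}/v(\bar X_k)$. Hoeffding's inequality gives $\PP(\bar X_k\notin D)\leq Ce^{-cn_k}$. By H\"older's inequality and Lemma \ref{lem:pop}(a) with $t=7\sigma/2$,
\begin{equation}\label{eq:Y}
\E Y_k^{1+3\sigma}\leq C,\qquad n_k\E Y_k\leq C .
\end{equation}
Thus $\PP(\max_kY_k>N\delta^2)\leq CN(N\delta^2)^{-1-3\sigma}=C\delta$. Next, $\int v^{-1-\sigma}d\mu_N\leq C+N^{-1}\sum_kY_k^{1+\sigma}$. After truncating each $Y_k$ at $N\delta^2$, the last term has mean at most $C$ and variance at most $CN^{-1}(N\delta^2)^{1+\sigma}=C\delta$. So we may let $\mathcal E$ be the event that $\max_kY_k\leq N\delta^2$ and $\int v^{-1-\sigma}d\mu_N\leq C$. We treat $\kappa_1=\chi\kappa$ and $\kappa_2=(1-\chi)\kappa$ separately.

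\emph{The interior part.} Let $\|\cdot\|_{+}$ be the $L^2$ Sobolev norm of order $d+1$ in $m\in\R^d$, and let $\|\cdot\|_-$ be its dual. Each derivative of $\kappa_1^{\row}$ is an average of $N$ independent, centered, bounded variables, so $\E\|\kappa_1^{\row}\|_+^2\leq C/N$. Since $\Var(e^{i\omega\cdot\bar X_k})\leq C|\omega|^2/n_k$,
\[
\E\|\mu_N-\mu\|_-^2\leq C\sum_k\frac{n_k^2}{N^2}\int\frac{|\omega|^2/n_k}{(1+|\omega|^2)^{d+1}}\,d\omega\leq\frac CN .
\]
Now $\sup|\kappa_1^{\row}|\leq C\|\kappa_1^{\row}\|_+$, $\sup|\kappa_1^{\col}|\leq C\|\mu_N-\mu\|_-$ and $|U(\kappa_1)|\leq\|\kappa_1^{\row}\|_+\|\mu_N-\mu\|_-$. This proves (b) for $\kappa_1$, and (a) follows by Markov's inequality.

\emph{The boundary part: rows.} The kernel $\kappa_2$ vanishes for $m\in D$. Both $\sup_x|\kappa_2(\bar X_k,x)|$ and $\int\kappa_2(\bar X_k,\cdot)^2d\nu$ are at most $CY_k/n_k$. So class $k$ contributes at most $CY_k/N$ to $\kappa_2^{\row}(\bar X_k)$. Given class $k$, the other observations contribute independent centered terms, whose sizes and total variance are at most $CY_k/N$. Since $Y_k/N\leq\delta^2$ on $\mathcal E$, \eqref{eq:Y} gives the row bound in (b). On $Y_k\leq N\delta^2$, Bernstein's inequality bounds the conditional probability that these terms sum to more than $\eta$ in absolute value by $Ce^{-c\log^2N}$. A union bound over $k$ gives the row bound in (a).

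\emph{The boundary part: columns.} Write $\kappa_2^{\col}=N^{-1}\sum_j\Delta_j$, where $\Delta_j(x)=n_j[\kappa_2(\bar X_j,x)-\E\kappa_2(\bar X_j,x)]$. By \eqref{eq:Y},
\[
\sup_x|\Delta_j|\leq C(Y_j+\E Y_j),\qquad\E\int\Delta_j^2d\nu\leq C .
\]
Evaluate at $X_{ki}$ and condition on class $k$. The term $j=k$ is at most $C(Y_k+1)/N$. The others are independent and centered, and the second moment of their sum, averaged over $(k,i)$, is at most $N^{-2}\sum_j\E\int\Delta_j^2d\nu\leq C/N$. This gives the column bound in (b).

For (a), multiply $n_j\kappa_2(\bar X_j,x)/N$ by $1\{Y_j\leq N\delta^2\}$, which changes nothing on $\mathcal E$. The truncated terms have sizes and total variance at most $C\delta^2$. Truncation moves the mean of their sum by at most $C(N\delta^2)^{-3\sigma}=C\delta^3$. Apply Bernstein's inequality and a union bound over $(k,i)$.

\emph{The boundary part: the double integral.} We have $U(\kappa_2)=N^{-2}\sum_{j,k}U_{jk}$ with $U_{jk}=\sum_i[\Delta_j(X_{ki})-\int\Delta_j\rho_k]$. On the diagonal, $\E|U_{jj}|\leq Cn_j\E Y_j\leq C$. For $j\neq k$, $U_{jk}$ has conditional mean zero given either class, so terms belonging to different unordered pairs are orthogonal. Moreover $\sum_{j\neq k}\E U_{jk}^2\leq N\sum_j\E\int\Delta_j^2d\nu\leq CN^2$. Hence $\E|U(\kappa_2)|\leq C/N$. \done

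\pf{Proof of Theorem \ref{thm:main}} Let $\phi$ be the potential for $\mu$ given by Lemma \ref{lem:pop}(b).

\emph{Step 1: the functions $f_m$.} Since $\int g_md\nu=0$ and $\int g_mx^Td\nu=I$, each coordinate $G$ of $g_m-g_{\bar m}$ is orthogonal to affine functions. Apply Lemma \ref{lem:pert}(a) to $(\mu,\nu)$, for which $r=0$, $s=0$, $\Gamma=I$ and $A^*A=T$, with $y=(0,G)$. This gives a solution of $(I-T)f=G$, unique up to affine functions. The solution supplied by the lemma is linear in $G$ and satisfies $\|f\|_\infty\leq C\|G\|_\infty$. We use the version $G+Tf$, which solves the equation everywhere. By linearity, $f_m$ and its $m$-derivatives of any fixed order are bounded uniformly for $m\in D$.

\emph{Step 2: existence of the maximizer.} For (i) we may assume that $N$ is large. Take $(\tilde\mu,\tilde\nu)=(\mu_N,\nu_N)$, which have the same mean. Then $r=-(pu)^{\row}$, $s=p^{\col}$ and $\Gamma-I=(puu^T)^{\row}$. These kernels and $\bar p$ are admissible. Put $\epsilon=N^{-1/2}\delta^{-1/4}$. By Lemma \ref{lem:conc} and Markov's inequality, with probability at least $1-C\delta^{1/2}$ the hypotheses of Lemma \ref{lem:pert} hold with $C\eta$ in place of $\eta$, and $\|(r,s)\|_2+\sup_D|r|\leq\epsilon$. Let $z$, $\tilde p$ and $\ell_m$ be given by that lemma, and set
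\[
\hat\alpha_k+\hat\beta_k\cdot x=\log(n_k/N)+\ell_{\bar X_k}(x).
\]
The identity $\int\tilde p\,d\mu_N=1$ says that the fitted probability of class $k$ at a data point $x$ is $(n_k/N)\tilde p(\bar X_k,x)$. The identities $\int\tilde pu\,d\nu_N=u_0$ are then exactly the likelihood equations. By concavity we have found a maximizer. The bound $\|\theta\|_\infty\leq C\eta$ gives \eqref{eq:all}, and for $\bar X_k\in D$,
\begin{equation}\label{eq:step2}
\hat\beta_k=b(\bar X_k)+\int g_{\bar X_k}(w-1)\,d\nu_N+O(\eta\epsilon).
\end{equation}

\emph{Step 3: the expansion.} For bounded $f$ put
\[
z_f=\Big(\int puf\,d\nu,\ f\Big),\qquad h_f(m,x)=Jz_f=Rf(m)+\nabla Rf(m)\cdot(x-m)-f(x),\qquad G=(I-T)f .
\]
Then $\int puh_f\,d\nu=0$ and $\int ph_f\,d\mu=-G$. Consequently, for the empirical operator $J$,
\begin{align}
e_f:=J^*Jz_f-(0,G)&=\big((puh_f)^{\row},-(ph_f)^{\col}\big),\label{eq:ef}\\
\langle z_f,J^*1\rangle=\iint ph_f\,d\mu_Nd\nu_N&=U(ph_f)-\int G\,d\nu_N .\notag
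\end{align}
Pair \eqref{eq:ef} with $z$, and use Lemma \ref{lem:pert}(b) and $(r,s)=(u_0,-1)-J^*1$. For $\|f\|_\infty\leq C$ this gives
\begin{equation}\label{eq:step3}
\int G(w-1)\,d\nu_N=\int Rf\,d\mu_N-\int f\,d\nu_N-U(ph_f)+O\big((\eta+\|e_f\|_2)\epsilon\big).
\end{equation}
The kernels $puh_f$ and $ph_f$ are linear in $f$, and admissible when $\|f\|_\infty\leq C$. To make the estimates uniform over $f=f_m$, we use the Sobolev inequality
\begin{equation}\label{eq:sob}
\sup_{m\in D}\|\Psi(m)\|\leq C\sum_{|\iota|\leq d}\int_D\|\partial^\iota\Psi(m)\|\,dm ,
\end{equation}
valid for smooth maps $\Psi$ into a normed space. Lemma \ref{lem:conc}(b), applied with $f=\partial_m^\iota f_m$, gives
\[
\E\Big[1_{\mathcal E}\sup_{m\in D}\|e_{f_m}\|_2\Big]\leq CN^{-1/2},\qquad\E\sup_{m\in D}|U(ph_{f_m})|\leq C/N .
\]
So with probability at least $1-C\delta$ these suprema are at most $\eta$ and $\eta\epsilon$. Then \eqref{eq:step3} becomes
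\[
\int(g_m-g_{\bar m})(w-1)\,d\nu_N=N^{-1/2}Z(m)+O(\eta\epsilon),\qquad m\in D .
\]
Insert this in \eqref{eq:step2}, and subtract the common vector $\int g_{\bar m}(w-1)d\nu_N=O(\epsilon)$ from all the slopes. This preserves \eqref{eq:all}. Since $\eta\epsilon\leq CN^{-1/2-\gamma}$ and $\delta^{1/2}=N^{-\gamma}$, (i) is proved.

\emph{Step 4: normal approximation.} Let $\|f\|_\infty\leq C$ and $\zeta_k=n_kRf(\bar X_k)-\sum_if(X_{ki})$. As $\phi$ is a potential, $\sum_k\E\zeta_k=N(\int Rf\,d\mu-\int f\,d\nu)=0$. The function $Rf$ is bounded on $\Omega$, and has bounded first and second derivatives on a ball of radius $c$ around $m_k$. Hence
\begin{equation}\label{eq:lin}
\zeta_k=\sum_ih_f(m_k,X_{ki})+\varepsilon_k,\qquad|\varepsilon_k|\leq Cn_k|\bar X_k-m_k|^2,\qquad\E|\varepsilon_k|^3\leq C .
\end{equation}
It follows that $\E|\zeta_k-\E\zeta_k|^3\leq Cn_k^{3/2}$, which also gives the covariance bound.

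Delete $\varepsilon_k-\E\varepsilon_k$ for the at most $\sqrt N$ classes with $n_k>\sqrt N$. This changes $\mathbf Z$ in $L^2$, and hence its covariance, by at most $C_jN^{-1/4}$. What remains is a sum of independent centered terms, one for each observation in these classes and one for each other class. Their third absolute moments sum to at most
\[
C_jN^{-3/2}\Big(N+\sum_{n_k\leq\sqrt N}n_k^{3/2}\Big)\leq C_jN^{-1/4}.
\]
Lindeberg's replacement argument gives (ii).

\emph{Step 5: nondegeneracy.} For a unit vector $\omega$ let $f=\omega\cdot(f_m-f_{m'})$ and $G=\omega\cdot(g_m-g_{m'})$. Then $e^\phi G=\ell e^{b(m)\cdot x}-\ell'e^{b(m')\cdot x}$, where $\ell,\ell'$ are affine, all the coefficients are bounded, $|\nabla\ell|\geq c$, and $|b(m)-b(m')|\geq ct$. No such function vanishes identically, so $\int G^2d\nu\geq c_t$ by compactness. Since $I-T$ is bounded on $L^2(\nu)$ and annihilates affine functions,
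\begin{equation}\label{eq:notaff}
\inf_{\ell\ \mathrm{affine}}\int_\Omega(f-\ell)^2dx\geq c_t .
\end{equation}
By (A2) it suffices to show that $\Var\zeta_k\geq c_tn_k$ whenever $\rho_k\geq1/\Lambda$. For $n_k\geq C_t$ this follows from \eqref{eq:lin} and \eqref{eq:notaff}.

Suppose then that $\Var\zeta_k\to0$ along a sequence of designs and choices of $m,m',\omega$, with $n_k=j\geq2$ fixed. By the Arzel\`a--Ascoli theorem, $Rf$ converges boundedly along a subsequence to a smooth function $\Psi$. So $\Psi((x_1+\dots+x_j)/j)$ is an $L^2(\Omega^j)$ limit of sums of functions of one $x_i$ each. Its mixed derivatives in $x_1$ and $x_2$ vanish, so $\Psi$ is affine. But then $\Var(f-\Psi)(X_{k1})\to0$, which contradicts \eqref{eq:notaff}. \done

\pf{Proof of Theorem \ref{thm:wald}} \emph{Step 1: the bias.} Let $\phi^0$ be the potential for $\mu^0$, with associated $p^0,b^0,g^0$. The scores $\log(n_k/N)+\log p^0(m_k,\cdot)+\phi^0$ are affine and solve the stationarity equations of $\E\mathcal L_N$. So we may take $\beta_k^0=b^0(m_k)$.

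Apply Lemma \ref{lem:pert} to $\phi^0$ and $(\tilde\mu,\tilde\nu)=(\mu,\nu)$. Here $r=0$, $\Gamma=I$ and
\begin{equation}\label{eq:s}
s(x)=\sum_k\frac{n_k}N\big[\E p^0(\bar X_k,x)-p^0(m_k,x)\big].
\end{equation}
By Taylor's theorem on $D$ and by \eqref{eq:Y} off $D$, the $k$th bracket is $O(1/n_k)$. Thus $\|s\|_\infty\leq CK/N$.

If $K/N$ exceeds a small constant, $|B|\leq CK/N$ follows from Lemma \ref{lem:pop}(c). Otherwise Lemma \ref{lem:pert} gives $(\theta,w)$ with $\|(\theta,w)\|_\infty\leq CK/N$. By Lemma \ref{lem:pop}(b) we may take $\phi=\phi^0+w$ almost everywhere, and then
\begin{equation}\label{eq:bias}
b(m)=b^0(m)+\int g_m^0\,w\,d\nu+O\big((K/N)^2\big),\qquad m\in D.
\end{equation}
This holds for every $m\in D$ by continuity, since $\mu$ has full support by (A2). In particular $|B|\leq CK/N$.

\emph{Step 2: the limit law.} Suppose now that the model is correct, $n\to\infty$ and $K/N\to0$. Then $\log(\nu/\rho_1)$ is a potential for $\mu^0$, and $\rho_k=p^0(m_k,\cdot)\nu$. By Step 1, uniformly in $k$ and $x$,
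\begin{equation}\label{eq:close}
\rho_k=(1+O(K/N))\,p(m_k,\cdot)\,\nu .
\end{equation}
Put $f=f_{m_2}-f_{m_1}$, $G=g_{m_2}-g_{m_1}$ and $H_k=H(m_k)$. By \eqref{eq:sob} and \eqref{eq:lin}, $\E\sup_D|\nabla Z|\leq C$. So $Z(\bar X_k)=Z(m_k)+o_P(1)$ for $k=1,2$. The centered remainders in \eqref{eq:lin} contribute $O_P(\sqrt{K/N})$ to $Z(m_k)$. Therefore, by \eqref{eq:exp}, the difference $\hat\beta_2-\hat\beta_1-b(m_2)+b(m_1)$ equals
\[
H_2^{-1}(\bar X_2-m_2)-H_1^{-1}(\bar X_1-m_1)+\frac1N\sum_{k,i}\big[h_f(m_k,X_{ki})-\E h_f(m_k,X_{ki})\big]+o_P(n^{-1/2}).
\]
The main term is a sum of independent centered vectors bounded by $C/n$.

To find its covariance, use \eqref{eq:close} and recall that $h_f(m_k,\cdot)$ is orthogonal to affine functions under $p(m_k,\cdot)\nu$. The function $m\mapsto\int h_fh_f^Tp\,d\nu$ is bounded on $\Omega$ and Lipschitz on $D$. Its integrals against $\mu^0$ and $\mu$ therefore differ by at most $C\sum_k\sqrt{n_k}/N\leq C\sqrt{K/N}$, and the second integral is $\int fG^Td\nu$. So the covariance is $V+o(1/n)$, where
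\[
V=\frac{H_1^{-1}}{n_1}+\frac{H_2^{-1}}{n_2}+\frac1N\int fG^Td\nu,\qquad cI\preceq nV\preceq CI .
\]
Lindeberg's theorem gives the stated limit with $V$ in place of $\hat V$.

\emph{Step 3: the observed information.} It remains to show that $\hat V=V+o_P(1/n)$. We return to the empirical operator $J$. The class means are distinct almost surely, so any perturbation of the scores can be written as $\theta(\bar X_k)\cdot u(\bar X_k,\cdot)$. The observed information in this direction is $N\min_w\iint\tilde p\,(Jz)^2d\mu_Nd\nu_N$, where $z=(\theta,w)$.

Fix a unit vector $\omega$. Let $y(\bar X_k)=(-1)^k(N/n_k)\,(0,H(\bar X_k)^{-1/2}\omega)$ for $k=1,2$, and let $y=0$ at the other class means. Then
\[
N\omega^T\hat V\omega=\sup_{z\in\mathcal H_0}\Big\{2\langle y,\theta\rangle-\iint\tilde p\,(Jz)^2d\mu_Nd\nu_N\Big\}.
\]
Since $|\tilde p-p||u|^2\leq C\eta\bar p$, Lemma \ref{lem:pert}(a) lets us replace $\tilde p$ by $p$ at the cost of a factor $1+O(\eta)$. After shifting $z$ by $(\Gamma^{-1}y,0)$, the resulting supremum is
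\[
\langle y,\Gamma^{-1}y\rangle+\|(0,A^*\Gamma^{-1}y)\|_*^2,\qquad\text{where}\quad\|y'\|_*:=\sup_{z\in\mathcal H_0\setminus\{0\}}\frac{\langle y',z\rangle}{\|Jz\|}\leq C\|y'\|_2 .
\]
The first term is $(1+o_P(1))N\omega^T(H_1^{-1}/n_1+H_2^{-1}/n_2)\omega$. In the second, $A^*\Gamma^{-1}y=\omega\cdot G+o_P(1)$ uniformly. By \eqref{eq:ef} that term equals
\[
\|J^*Jz_{\omega\cdot f}\|_*^2+o_P(1)=\|Jz_{\omega\cdot f}\|^2+o_P(1)=\int(\omega\cdot f)(\omega\cdot G)\,d\nu+o_P(1).
\]
Thus $\hat V=V+o_P(1/n)$. The statements on coverage follow by passing to subsequences along which the noncentrality $|V^{-1/2}B|^2$ converges in $[0,\infty]$. \done

\section{A Sharpness Example}

To test \eqref{eq:rule}, we start from one majority class and one minority class, and add a tail of pairs drawn from the majority distribution. The model remains correct and the tail holds a vanishing share of the data.

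\begin{theorem}\label{thm:sharp}
Fix a density $\rho_1$ on $\Omega$ that is bounded above and away from zero, and let $\rho_2\propto e^{\beta\cdot x}\rho_1$ for a fixed $\beta\in\R^d$. For $k\geq3$ let $\rho_k=\rho_1$ and $n_k=2$. Suppose that $n_2\to\infty$, $K\to\infty$ and $n_1/N\to1$. Then
\[
B=\frac{2K}N\big(\lambda(\beta)+o(1)\big),
\]
where $\lambda(\beta)\neq0$ for Lebesgue almost every $\beta$. For such $\beta$, the coverage of the Wald region tends to its nominal level if and only if $n_2K^2/N^2\to0$, and it tends to zero if $n_2K^2/N^2\to\infty$.
\end{theorem}

\pf{Proof} Let $p^*(m,\cdot)\rho_1$ be the exponential tilt of $\rho_1$ with mean $m$. Then $p^*(m_1,\cdot)=1$ and $p^0\nu=p^*\rho_1$, and $\nu/\rho_1\to1$ uniformly. Put
\[
\psi(x)=\E p^*(\bar X_3,x)-1,\qquad\Phi(m)=\int p^*(m,x)\psi(x)\rho_1(x)\,dx .
\]
The function $\psi$ is convex, and it is bounded by Lemma \ref{lem:pop}. By \eqref{eq:s}, $s=(2K/N)(\psi+o(1))$ uniformly.

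Let $(\theta,w)$ be as in Step 1 of the previous proof. Lemma \ref{lem:pert}(b) gives $w=s+A^*\theta+O((K/N)^2)$. Since $\mu\to\delta_{m_1}$ and $1/v$ is uniformly integrable under $\mu$,
\[
\int\sup_x|p^0(m,x)u(m,x)-u(m_1,x)|\,d\mu(m)\to0 .
\]
So $A^*\theta$ is within $o(K/N)$ of an affine function. As $g^0_{m_2}-g^0_{m_1}$ is orthogonal to affine functions, \eqref{eq:bias} gives the formula for $B$ with $\lambda(\beta)=\nabla\Phi(m_2)-\nabla\Phi(m_1)$.

The density $(1+\psi)\rho_1$ has mass one and mean $m_1$, so $\Phi(m_1)=0$ and $\nabla\Phi(m_1)=0$. The map $\lambda$ is real analytic on $\R^d$, so it suffices to show that it is not identically zero. If it were, then $\Phi\equiv0$. The Laplace transform of $\psi\rho_1$ would vanish, and $\psi\equiv0$ by continuity. But Jensen's inequality gives $p^*(m,m_1)<1$ for all $m\neq m_1$, so $\psi(m_1)<0$. The statements on coverage now follow from Theorem \ref{thm:wald}. \done

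In particular, if $K/\sqrt N\to\infty$ and $K=o(N)$, one can choose $n_2=o(N)$ so that the coverage tends to zero. The tail responsible for this may hold little more than $\sqrt N$ of the $N$ observations.

\section{Discussion}

Under (A1) and (A2), the two conclusions of the binary theory hold for every division of the sample into classes of size at least two. A slope is a function of its class mean, and away from the boundary the error is asymptotically Gaussian of order $N^{-1/2}$. The tail changes that function by $O(K/N)$. A class whose own sampling error is larger than this does not notice the change, while a larger class may.

The minimum class size cannot be lowered to one. If all classes are singletons, the scores $x\cdot X_{k1}-|X_{k1}|^2/2$ separate the data and no maximizer exists. The other restrictions come from our method. We use bounded convex support to bound $\phi$, so Gaussian features, which the binary result of \citet{GZ} allows, are not covered. The constants depend on $d$, and we have not optimized $\gamma$. When $K$ is comparable to $N$ we identify the variance through \eqref{eq:Z}, but we do not construct an estimator for it.

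\section{Appendix}

This appendix proves Lemma \ref{lem:pop}. Norms of $\phi$ refer to Lebesgue measure on $\Omega$. Fix $x_0\in\Omega$, and let $\mathcal C$ be the set of integrable convex functions $\phi\geq0$ with $\phi(x_0)=0$. Every integrable convex function differs from a member of $\mathcal C$ by an affine function. A convex function is at least $\phi(m)$ on some half-space through $m$, so for $\phi\geq0$,
\begin{equation}\label{eq:point}
\phi(m)\leq\|\phi\|_q\,v(m)^{-1/q},\qquad1\leq q\leq\infty .
\end{equation}

\begin{lemma}\label{lem:mean}
The density of $\bar X_k$ is at most $(C_0v)^{\lfloor n_k/2\rfloor}$ for a constant $C_0$, and Lemma \ref{lem:pop}(a) holds. For $\phi\in\mathcal C$,
\begin{equation}\label{eq:gap}
\int\phi\,d\nu-\int\phi\,d\mu^0\ \geq\ \int\phi\,d\nu-\int\phi\,d\mu\ \geq\ c\|\phi\|_1 .
\end{equation}
\end{lemma}

\pf{Proof} Write a half-space attaining $v(m)$ as $\{\ell\leq\ell(m)\}$, with $\ell$ affine and $\inf_\Omega\ell=0$. Dilation about a zero of $\ell$ in $\bar\Omega$ shows that $\Omega\cap\{\ell<2\ell(m)\}$ has volume at most $2^dv(m)$. If $j$ points of $\Omega$ have average $m$, at least $\lfloor j/2\rfloor+1$ of them lie in this set.

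With $j=n_k$, the density of $\bar X_k$ at $m$ is
\[
j^d\int\rho_k(jm-x_2-\dots-x_j)\prod_{i\geq2}\rho_k(x_i)\,dx_2\cdots dx_j .
\]
Sum over the possible choices of $\lfloor j/2\rfloor+1$ points in the set, and use symmetry to let the eliminated variable be one of them. This gives the bound $j^d2^j\Lambda(2^d\Lambda v(m))^{\lfloor j/2\rfloor}$, as required.

In particular the density is at most $C_0v$ on $\{C_0v\leq1\}$. The points within distance $t$ of $\partial\Omega$ have volume at most $Ct$. Hence $\int_\Omega v^{-t}dm<\infty$ for $t<1/d$, which gives the moment bound. The same volume bound, (A1) and the concavity of the distance function give $\dist(m_k,\partial\Omega)\geq\E\dist(X_{k1},\partial\Omega)\geq c$.

By Jensen's inequality, $\phi(m_k)\leq\E\phi(\bar X_k)\leq\E\phi((X_{k1}+X_{k2})/2)\leq\E\phi(X_{k1})$. By (A2), it therefore suffices for \eqref{eq:gap} to prove that
\[
I(\phi):=\iint_{\Omega^2}\Big[\frac{\phi(x)+\phi(y)}2-\phi\Big(\frac{x+y}2\Big)\Big]dx\,dy\geq c\|\phi\|_1 .
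\]
Suppose that $\phi_j\in\mathcal C$, $\|\phi_j\|_1=1$ and $I(\phi_j)\to0$. By \eqref{eq:point}, $\phi_j\leq1/v$, so a subsequence converges locally uniformly to some $\phi\in\mathcal C$. Fatou's lemma gives $I(\phi)=0$, so $\phi$ is affine and hence zero. The moment bound for two uniform points allows dominated convergence, which gives $\iint\phi_j((x+y)/2)\,dx\,dy\to0$. Then $I(\phi_j)\to1$, a contradiction. \done

We use the following known fact. Every log-concave density on $\R^d$ with mean zero and identity covariance is at most $C_de^{-c_d|x|}$, where the constants depend only on $d$ \citep[see][]{KS}.

\begin{lemma}\label{lem:tilt}
Let $\phi\geq0$ be convex, let $m\in\Omega$, and put $P=p(m,m)$.
\begin{enumerate}
\item[(a)] $c\leq P(\det H)^{1/2}\leq C$. Also $p(m,x)\leq CPe^{-c|\xi|}$ for all $x$, while the ellipsoid $|\xi|\leq c$ lies in $\Omega$ and has $p\geq cP$ on it.
\item[(b)] $c\leq P\leq C(1+\|\phi\|_q)^d\,v(m)^{-1-d/q}$ for $1\leq q\leq\infty$.
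\item[(c)] $\|H^{-1/2}\|\leq CP$ and $|b(m)|\leq CP(1+\phi(m))$. Moreover $1+\phi(x)\leq(1+\phi(m))L(x)$ for a function $L\geq1$ with $\int L^qp(m,\cdot)\,d\nu\leq C_q$ for every finite $q$.
\end{enumerate}
\end{lemma}

\pf{Proof} (a) Let $\pi(\xi)=(\det H)^{1/2}p(m,m+H^{1/2}\xi)$, extended by zero. It is log-concave, and within constant factors of the density of $\xi$ under $p(m,\cdot)\nu$, which has mean zero and identity covariance. So the mass of $\pi$ lies between two constants. After normalization, its mean is bounded and its covariance lies between $cI$ and $CI$. The fact above gives $\pi\leq Ce^{-c|\xi|}$.

For a unit vector $\omega$, the variable $\omega\cdot\xi$ has mean zero, variance one and bounded fourth moment. It therefore exceeds some constant $c_1>0$ with probability at least $c_1$. Suppose that $\pi(\xi_0)<t$ and $|\xi_0|\leq c_1$. Separating $\xi_0$ from the convex set $\{\pi\geq t\}$ shows that $\pi<t$ on some half-space $\{\omega\cdot\xi>c_1\}$. Then $c_1\leq\Lambda\int\min(t,Ce^{-c|\xi|})\,d\xi$, which forces $t\geq c$. This proves (a).

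(b) The lower bound follows from (a) and $H\preceq CI$. For the upper bound, first take $\phi=0$. Then $p\geq P$ on a half-space through $m$, so $P\leq C/v(m)$. By (a), there is a centered ellipsoid $E$ of volume at least $cv(m)$ with $m+E\subset\Omega$.

Now return to general $\phi$, keeping this $E$. For $y\in m+E/2$ we have $y+E/2\subset\Omega$, so $v(y)\geq cv(m)$. By \eqref{eq:point}, $\phi(y)\leq M:=C\|\phi\|_qv(m)^{-1/q}$. By convexity, $\phi\leq\phi(m)+1$ on $m+E/(2+2M)$. On half of this set $b(m)\cdot(x-m)\geq0$, and there $p\geq P/e$. Hence $1\geq cPv(m)(1+M)^{-d}$.

(c) The bound on $H^{-1/2}$ follows from $\det H\geq cP^{-2}$ and $H\preceq CI$. Next,
\[
\phi(x)=\phi(m)+H^{1/2}b(m)\cdot\xi+\log\big(P/p(m,x)\big).
\]
On $|\xi|\leq c$ the left side is nonnegative and the last term is at most $C$. So $|H^{1/2}b(m)|\leq C(1+\phi(m))$, which gives the bound on $b$. We may now take $L=C(1+|\xi|)+\log_+(P/p)$. Its moments are bounded by (a) and by $\int(P/p)^{1/2}p\,d\nu\leq C\int\pi^{1/2}d\xi\leq C$. \done

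\pf{Proof of Lemma \ref{lem:pop}} Part (a) is contained in Lemma \ref{lem:mean}.

For (c), Lemma \ref{lem:tilt} with $q=\infty$ gives $P\leq C/v$, the two bounds on $\bar p$, and the bounds on $b$, $H^{-1}$ and $a_\phi=\phi+\log P$ over compact sets. The derivatives of the log-Laplace transform of $e^{-\phi}\nu$ are cumulants of distributions on $\Omega$, and so are bounded. Since $\nabla b=H^{-1}$, the bounds on the $m$-derivatives follow from the chain rule.

We prove (b) for $\mu$. The proof applies unchanged to $\mu^0$, which gives no mass to $\{v\leq c\}$.

\emph{Existence.} On integrable convex functions define
\[
\mathcal D(\phi)=\int a_\phi\,d\mu-\int\phi\,d\nu .
\]
Adding an affine function to $\phi$ does not change $\mathcal D$. For $\phi\in\mathcal C$, the identity $a_\phi=\phi+\log P$, Lemma \ref{lem:tilt}(b) with $q=1$, and \eqref{eq:gap} give
\[
\mathcal D(\phi)\leq C+d\log(1+\|\phi\|_1)-c\|\phi\|_1 .
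\]
Since $\mathcal D(0)\geq0$, there is a maximizing sequence $\phi_j\in\mathcal C$ with $\|\phi_j\|_1\leq C$. Pass to a subsequence converging locally uniformly to $\phi\in\mathcal C$, where $\|\phi\|_1\leq C$. For each $m$ the slopes stay bounded by Lemma \ref{lem:tilt}(c), and the Laplace transforms converge locally uniformly. So $a_{\phi_j}(m)\to a_\phi(m)$. Also $|a_{\phi_j}|\leq C/v$. Dominated convergence in the first term of $\mathcal D$, and Fatou's lemma in the second, show that $\phi$ is a maximizer.

To see that $\phi$ solves the potential equation, we take one step of Sinkhorn's iteration. Let $S(x)=\int p(m,x)\,d\mu(m)$, so that $\int S\,d\nu=1$. The function
\[
\phi'=\phi+\log S=\log\int e^{a_\phi(m)+b(m)\cdot(\,\cdot\,-m)}d\mu(m)
\]
is convex and finite almost everywhere, hence finite on $\Omega$. It is bounded below and at most $\phi+S$, so it is integrable. Using $b(m)$ in the definition of $a_{\phi'}(m)$ gives
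\[
a_{\phi'}(m)\geq a_\phi(m)-\log\int(p/S)\,d\nu\geq a_\phi(m)+1-\int(p/S)\,d\nu .
\]
Integrating in $m$, we get $\mathcal D(\phi')\geq\mathcal D(\phi)-\int\log S\,d\nu$. Maximality and Jensen's inequality force $S=1$ almost everywhere, and then everywhere by continuity.

\emph{Boundedness.} Let $q=2d^2$ and $F=\min(1+\phi,M)^q$ for a finite $M$. For a small constant $t$,
\[
\int F\,d\nu=\iint F(x)p(m,x)\,d\nu(x)\,d\mu(m)\leq C\int F\,d\mu\leq Ct\int F\,d\nu+C_t .
\]
The first inequality is Lemma \ref{lem:tilt}(c). The second uses $d\mu\leq Ct\,d\nu$ on $\{v\leq t\}$ and \eqref{eq:point} on $\{v>t\}$. Choosing $Ct\leq1/2$ and letting $M\to\infty$ gives $\|\phi\|_q\leq C$.

By Lemma \ref{lem:tilt}, we now have $p\leq Cv^{-1-1/(2d)}$. So for another small constant $t$ and every $x$,
\[
\int_{v\leq t}p(m,x)\,d\mu(m)\leq C\int_{v\leq t}v^{-1/(2d)}dm\leq\frac12 .
\]
Since $S=1$, it follows that
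\[
\tfrac12e^{\phi(x)}\leq\int_{v>t}e^{a_\phi(m)+b(m)\cdot(x-m)}d\mu(m)\leq C,
\]
because $a_\phi$ and $b$ are bounded on $\{v>t\}$ by \eqref{eq:point} and Lemma \ref{lem:tilt}.

\emph{Uniqueness.} Let $p'$ be as in the statement. The constraints give
\[
\iint(p-p')\log(p/p')\,d\nu\,d\mu=\iint(p-p')(\phi'-\phi)\,d\nu\,d\mu=0 .
\]
The first integrand is nonnegative, so $p=p'$ almost everywhere, and $\phi'-\phi$ is affine.\done

\end{document}
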